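# Hypothesis Testing in the High Privacy Limit with Finite-State Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Sankar, Tan and Calmon studied binary hypothesis testing on data released by a memoryless mechanism that leaks at most $\epsilon$ nats of mutual information per sample under each hypothesis. Such mechanisms have error exponent $O(\epsilon)$. We ask how far this improves when the mechanism is a time-invariant machine with $S$ hidden states. For two distinct, strictly positive distributions on a finite alphabet and each fixed $S\ge2$, the best Chernoff exponent lies between constant multiples of $\epsilon^{4/(S+3)}$ and $\epsilon^{1/(2S)}$ as the leakage rate $\epsilon$ tends to zero. With one bit of memory its order is exactly $\sqrt\epsilon$. Maintaining a small fixed exponent takes $(1+o(1))\log_2\log(1/\epsilon)$ bits. The constructions give the same lower bounds on the relative entropy rate. For that utility we prove an upper bound $O(\epsilon^{1/(2S+2)}\log(1/\epsilon))$, provided every state transition has conditional probability at least $\epsilon$.

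## I. INTRODUCTION

A curator holds independent samples from one of two known sources. It must publish enough for an analyst to identify the source, while revealing little about the samples themselves. Liao *et al.* [1] bound the mutual information between input and output under each hypothesis, and design mechanisms for the regime in which this bound $\epsilon$ is small. Their mechanisms treat each sample separately, and the resulting error exponent is proportional to $\epsilon$.

Among memoryless mechanisms only the constant of proportionality can be improved. At the other extreme, a curator with unlimited memory can run the test itself and publish one bit, so that the leakage per sample vanishes at no cost in accuracy. The tradeoff therefore depends on how much the mechanism can remember.

In this paper the mechanism is a time-invariant randomized machine with $S$ states, and its state is hidden from the analyst. The case $S=1$ is the model of [1]. We fix two distinct, strictly positive sources on a finite alphabet and let $\epsilon\to0$. One bit of memory then raises the optimal Chernoff exponent from order $\epsilon$ to order $\sqrt\epsilon$, and no further. With $S$ states the optimum is $\epsilon^{\Theta(1/S)}$. Thus a fixed memory can beat any prescribed power of $\epsilon$, but no fixed memory keeps the exponent bounded away from zero. To do that, $(1+o(1))\log_2\log(1/\epsilon)$ bits are necessary and sufficient.

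The constructions also apply to the relative entropy utility of [1]. Our converse for that utility needs a positivity condition on the transitions.

**Related work**: The journal version [2] of [1] adds Rényi utilities and multiple hypotheses, and keeps the mechanism memoryless. Braverman *et al.* [3] and Kazemi and Jog [4] study the information cost of testing when respondents interact on a public blackboard. By [4], interaction saves at most a constant factor there. Our gains come from memory that is not public.

Our machine model is that of Hellman and Cover [5], surveyed in [6]. In their problem the tester has finite memory and there is no leakage constraint. Here the tester is unrestricted and sees the whole output sequence. Li, Oechtering and Gündüz [7] use a mechanism with large memory that first learns the hypothesis, with the opposite aim of concealing it. We know of no earlier bounds for the tradeoff of [1] in terms of the number of states. Ideas borrowed from elsewhere are credited where they are used.

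## II. NOTATION

Logarithms are natural unless a base is shown. Matrices and vectors are bold, distributions are row vectors, and $\mathbf 1$ is the all-ones column. For matrices $\mathbf A_y$ and a word $w=y_1\cdots y_n$, we write $\mathbf A_w=\mathbf A_{y_1}\cdots\mathbf A_{y_n}$. Relative entropy is $D$, and $I_k$ is mutual information under hypothesis $H_k$. Terms $0/0$ in sums are zero.

For a bounded nonnegative sequence, put
$$\langle f_t\rangle=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}f_t .$$
This average is subadditive and shift invariant, and $\langle\sqrt{f_t}\rangle\le\sqrt{\langle f_t\rangle}$.

## III. SYSTEM MODEL

Under $H_k$, $k\in\{1,2\}$, the samples $X_1,X_2,\dots$ are i.i.d. with law $\mathbf p_k$ on a finite alphabet. Throughout, $\mathbf p_1\neq\mathbf p_2$ and both are strictly positive. Define
$$\gamma=\max_x\max\Big\{\frac{p_1(x)}{p_2(x)},\frac{p_2(x)}{p_1(x)}\Big\},\qquad \xi(x)=1\{p_1(x)>p_2(x)\}.$$
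Let $a_k$ be the mean of $\xi(X)$ under $H_k$. Then $0<a_2<a_1<1$, and $\tau=a_1-a_2$ is the total variation distance between the sources.

An *$S$-state mechanism* $\mathbf W$ consists of a finite output alphabet $\mathcal Y$, an initial distribution $\boldsymbol\mu$ on $\{1,\dots,S\}$, and nonnegative $S\times S$ matrices $\mathbf W_{x,y}$ such that $\sum_y\mathbf W_{x,y}$ is stochastic for each $x$. In state $s$, on reading $x$, it outputs $y$ and moves to $s'$ with probability $W_{x,y}(s,s')$. Thus
$$P(y^n\mid x^n)=\boldsymbol\mu\mathbf W_{x_1,y_1}\cdots\mathbf W_{x_n,y_n}\mathbf 1 .$$
The matrices are public and do not depend on time. As in [5], any clock must be stored in the state. We assume neither irreducibility nor a bound on $|\mathcal Y|$.

The *leakage rate* under $H_k$ is
$$L_k(\mathbf W)=\limsup_n\tfrac1nI_k(X^n;Y^n).$$
Let $P_k^n$ be the law of $Y^n$ under $H_k$, and let $\beta_k^{(n)}$ be the error probability under $H_k$ of a test based on $Y^n$. The two utilities are the *Chernoff exponent* and the *relative entropy rate*:
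$$E(\mathbf W)=\limsup_n-\tfrac1n\log\min_{\text{tests}}\big(\beta_1^{(n)}+\beta_2^{(n)}\big),\qquad \bar D(\mathbf W)=\limsup_n\tfrac1nD(P_1^n\|P_2^n).$$
For $S=1$, $L_k$ and $\bar D$ are the constraints and the objective of [1]. Data processing gives $D(P_1^n\|P_2^n)\ge(1-\beta_1^{(n)})\log(1/\beta_2^{(n)})-\log2$, and so
$$E(\mathbf W)\le\bar D(\mathbf W)\le\log\gamma. \tag{1}$$

A mechanism is *$\zeta$-positive*, for $0<\zeta\le1$, if
$$W_{x,y}(s,s')\ge\zeta\sum_{s''}W_{x,y}(s,s'')\quad\text{for all }x,y,s,s'.$$
This holds, for example, if a fault silently resets the memory to a uniform state with probability $S\zeta$ after each step.

Let $\mathcal E_S(\epsilon)$ be the supremum of $E(\mathbf W)$ over mechanisms with at most $S$ states and $L_1,L_2\le\epsilon$. Let $\mathcal D_S(\epsilon)$ be the supremum of $\bar D(\mathbf W)$ over those that are also $\epsilon$-positive. We always take $0<\epsilon\le1/2$.

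## IV. MAIN RESULTS

We first record the memoryless baseline, which is a standard estimate. We then give the construction and the converse for general $S$, followed by sharp results for one bit of memory and for a fixed exponent.

**Proposition 1.** *If $S=1$, then $\bar D(\mathbf W)\le\frac12\gamma(\gamma-\gamma^{-1})^2L_1(\mathbf W)$.*

**Theorem 1.** *For each integer $r\ge1$ there are $c,C,h_0>0$, depending only on $r,a_1,a_2$, with the following property. For every $0<h\le h_0$, some mechanism with $S=2r$ states and binary output is $h/(8S)$-positive and satisfies*
$$L_1(\mathbf W),\,L_2(\mathbf W)\le Ch^{r+2},\qquad E(\mathbf W)\ge ch^2 .$$

**Remark 1.** Like the mechanism of [1], this one is a small perturbation of a perfectly private mechanism. The intuition is as follows. The state holds a random summary of roughly the last $1/h$ samples, whose empirical mean fluctuates by about $\sqrt h$. The output bias depends on this summary through a polynomial that is flat to order $r$ at both $a_1$ and $a_2$. The fluctuation is therefore attenuated to $h^{r/2}$, while the two hypotheses remain separated.

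**Theorem 2.** *There is a constant $C$, depending only on $\gamma$, such that for every $S\ge1$ and every $S$-state mechanism with $L_1(\mathbf W)\le\epsilon$:*

1. $E(\mathbf W)\le CS^3\epsilon^{1/(2S)}$;
2. *if $\mathbf W$ is $\zeta$-positive, then $\bar D(\mathbf W)\le C\log(e/\zeta)\,\epsilon^{1/(2S+2)}$.*

**Remark 2.** The converse uses the leakage constraint under only one hypothesis, whereas the construction meets both.

Taking $r=\lfloor S/2\rfloor$ and $h=(\epsilon/C)^{1/(r+2)}$ in Theorem 1, and using (1), gives the following.

**Corollary 1.** *For each fixed $S\ge2$ there are $c,C>0$, depending on $S,\mathbf p_1,\mathbf p_2$, such that for all sufficiently small $\epsilon$,*
$$c\,\epsilon^{\frac4{S+3}}\le\mathcal E_S(\epsilon)\le C\epsilon^{\frac1{2S}},\qquad c\,\epsilon^{\frac4{S+3}}\le\mathcal D_S(\epsilon)\le C\epsilon^{\frac1{2S+2}}\log\frac1\epsilon .$$

**Theorem 3.** *There is a constant $C$, depending only on $\gamma$, such that*
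$$\frac{\tau^2}{23}\sqrt\epsilon\le\mathcal E_2(\epsilon)\le C\sqrt\epsilon .$$
*The mechanism giving the lower bound satisfies $I_k(X^n;Y^n)\le n\epsilon$ for every $n$ and both $k$.*

**Theorem 4.** *Fix $0<e_0\le\tau^2/64$, and let $S^*(\epsilon)$ be the least $S$ with $\mathcal E_S(\epsilon)\ge e_0$. There are $c,C>0$, depending on $e_0,\mathbf p_1,\mathbf p_2$, such that for all sufficiently small $\epsilon$,*
$$c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\le S^*(\epsilon)\le C\log\frac1\epsilon .$$
*In particular, $\log_2S^*(\epsilon)=(1+o(1))\log_2\log(1/\epsilon)$.*

## V. PROOFS OF THE MAIN RESULTS

### A. Proof of Proposition 1

Let $P_k$ be the law of one output, and let $\mathbf p_{1|y}$ be the posterior of $X$ under $H_1$. Since $p_2/p_1$ takes values in $[\gamma^{-1},\gamma]$,
$$\Big|\frac{P_2(y)}{P_1(y)}-1\Big|=\Big|\sum_x\big(p_{1|y}(x)-p_1(x)\big)\frac{p_2(x)}{p_1(x)}\Big|\le\frac{\gamma-\gamma^{-1}}2\,\|\mathbf p_{1|y}-\mathbf p_1\|_1 .$$
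Also $D(P_1\|P_2)\le\sum_y(P_1-P_2)^2/P_2\le\gamma\sum_yP_1(P_2/P_1-1)^2$. The claim follows from Pinsker's inequality, which gives $\sum_yP_1(y)\|\mathbf p_{1|y}-\mathbf p_1\|_1^2\le2L_1$. ∎

### B. Proof of Theorem 1

Let $S=2r$, and let $\mathcal P$ be the space of real polynomials in $q$ of degree less than $S$. For $b\in[0,1]$, define an operator on $\mathcal P$ by
$$(\mathsf G_bf)(q)=(b-q)f'(q).$$
This represents the generator of an Ehrenfest urn whose $S-1$ cells are overwritten by Bernoulli$(b)$ bits. Let $\mathsf Of$ be the unique element of $\mathcal P$ with
$$\mathsf Of\equiv f\pmod{(q-a_1)^r},\qquad \mathsf Of\equiv-f\pmod{(q-a_2)^r}.$$
By the Chinese remainder theorem, $\mathsf O$ is a well-defined linear operator.

To build a mechanism from these operators we need a basis with positive transition rates. The next lemma uses the classical construction of doubly stochastic matrices with prescribed spectrum [8].

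**Lemma 1.** *There is an isomorphism from $\mathcal P$ to the column space $\mathbb R^S$ that sends $1$ to $\mathbf 1$, under which all off-diagonal entries of $\mathsf G_0$ and $\mathsf G_1$ are at least $1/(2S)$.*

*Proof.* For $0\le j<S$, let $\boldsymbol\Pi_j$ be the orthogonal projection that keeps the first $j$ coordinates and replaces the others by their average. These matrices are nonnegative, and their ranges are nested and have dimension $j+1$. Put $\mathbf G=\sum_{j=0}^{S-2}(\boldsymbol\Pi_j-\mathbf I)$. The term $j=0$ shows that its off-diagonal entries are at least $1/S$.

Let $\mathbf v_0=\mathbf 1$. For $i\ge1$, choose $\mathbf v_i\ne\mathbf 0$ in the range of $\boldsymbol\Pi_i$ and orthogonal to the range of $\boldsymbol\Pi_{i-1}$. Then $\mathbf G\mathbf v_i=-i\mathbf v_i$.

Map $q^i$ to $\lambda^{-i}\mathbf v_i$. The operator $\mathsf G_0$ becomes $\mathbf G$. The derivative $\mathsf G_1-\mathsf G_0$ becomes the map $\mathbf v_i\mapsto\lambda i\mathbf v_{i-1}$, whose entries are at most $1/(2S)$ in absolute value for small $\lambda>0$. ∎

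*The mechanism.* Let $\mathbf G_b$ and $\mathbf O$ be the matrices of the operators in this basis. Take any initial distribution, and set
$$\mathbf W_{x,y}=\tfrac12\big(\mathbf I+h\mathbf G_{\xi(x)}+h\theta y\,\mathbf O\big),\qquad y\in\{-1,1\}. \tag{2}$$
Here $\theta\in(0,1]$ is a constant with $\theta\max_{s,s'}|O_{ss'}|\le1/(4S)$, to be decreased once more below. For small $h$, all entries of (2) are at least $h/(8S)$. Since $\mathbf G_b\mathbf 1=\mathbf 0$, the sum over $y$ is stochastic. So (2) is an $h/(8S)$-positive mechanism.

*The posterior.* Fix $H_k$ and write $a=a_k$. Put $\eta=1$ if $k=1$ and $\eta=-1$ if $k=2$. Let $\boldsymbol\phi_j$ be the column representing $(q-a)^j$, for $0\le j<S$. By the definitions, there are constants $c_{jl}$ such that
$$\mathbf G_b\boldsymbol\phi_j=-j\boldsymbol\phi_j+j(b-a)\boldsymbol\phi_{j-1},\qquad \mathbf O\boldsymbol\phi_j=\eta\boldsymbol\phi_j+\sum_{l\ge r}c_{jl}\boldsymbol\phi_l .$$

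Let $\mathbf u_t$ be the law of the state after $t$ steps, given $(X^t,Y^t)$. Put
$$U_{t,j}=\mathbf u_t\boldsymbol\phi_j,\qquad \rho_{t,j}=\sum_{l\ge r}c_{jl}U_{t,l},\qquad \bar\xi=\xi(X_{t+1})-a .$$
These variables are bounded independently of $t,h,\theta$, because $\mathbf u_t$ is a probability vector. Also $U_{t,0}=1$. From (2),
$$\mathbb E[Y_{t+1}\mid X^{t+1},Y^t]=h\theta(\eta+\rho_{t,0}). \tag{3}$$
For $j\ge1$, Bayes' rule gives
$$U_{t+1,j}=\frac{(1-hj)U_{t,j}+hj\bar\xi U_{t,j-1}+h\theta Y_{t+1}(\eta U_{t,j}+\rho_{t,j})}{1+h\theta Y_{t+1}(\eta+\rho_{t,0})}.$$
The denominator is $1+O(h\theta)$. Hence, for small $h$,
$$U_{t+1,j}=(1-hj)U_{t,j}+hj\bar\xi U_{t,j-1}+R_{t,j}, \tag{4}$$
where
$$|R_{t,j}|\le C_1h\theta\Big(|U_{t,j}|+h|\bar\xi U_{t,j-1}|+\sum_{l\ge r}|U_{t,l}|\Big).$$
The constant $C_1$ depends only on $r,a_1,a_2$, and we take it to work for both $k$. Now fix $\theta$ so that also $C_1\theta(S+2)\le1/8$.

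*Leakage.* Assume $2S\sqrt h\le1$, and define
$$b_j=(2S\sqrt h)^{\min(j,r)},\qquad \Lambda_t=\max_{0\le j<S}\frac{(\mathbb EU_{t,j}^2)^{1/2}}{b_j}\ge1 .$$
For $j\ge1$ we have $hjb_{j-1}\le\sqrt h\,b_j/2$, and $b_l\le b_j$ for all $l\ge r$.

The variable $\bar\xi$ is centered, bounded by 1, and independent of $(X^t,Y^t)$. The first two terms in (4) are therefore orthogonal, and their sum has $L^2$ norm at most
$$\Lambda_tb_j\sqrt{(1-h)^2+h/4}\le\Lambda_tb_j(1-3h/8).$$
The remainder has $L^2$ norm at most $\Lambda_tb_jh/8$. Thus $\Lambda_{t+1}\le\max\{1,(1-h/4)\Lambda_t\}$. For all large $t$ it follows that $\Lambda_t=1$, and hence $\mathbb E\rho_{t,0}^2\le C_2h^r$, where $C_2$ depends only on $r,a_1,a_2$.

Let $Q^n$ be the law of $n$ i.i.d. signs with mean $h\theta\eta$. The relative entropy between signs with means $m$ and $m_0$ is at most $(m-m_0)^2/(1-m_0^2)$. By causality, the chain rule and (3),
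$$I_k(X^n;Y^n)\le\mathbb E\,D(P_{Y^n|X^n}\|Q^n)\le2h^2\theta^2\sum_{t<n}\mathbb E\rho_{t,0}^2 .$$
Therefore $L_k\le2C_2h^{r+2}$.

*Utility.* Now condition on $Y^t$ alone. Since $\mathbf G_b$ is affine in $b$, this posterior obeys (4) with $\bar\xi=0$. So $\max_{j\ge1}|U_{t,j}|$ is multiplied by at most $1-7h/8$ at each step, on every output sequence. Consequently there is a deterministic $t_1$ such that, under both hypotheses,
$$\eta\,\mathbb E[Y_{t+1}\mid Y^t]\ge h\theta/2\qquad(t\ge t_1).$$
By the Azuma–Hoeffding inequality, the sign of $\sum_{t_1<t\le n}Y_t$ identifies the hypothesis except with probability $\exp(-(n-t_1)h^2\theta^2/8)$. Hence $E(\mathbf W)\ge\theta^2h^2/8$. ∎

### C. Related Lemmas

The converse has three steps. Small leakage limits the effect of one sample on the next few outputs. With $S$ states, this effect can grow only polynomially with the horizon. Finally, closeness of the output laws over one long window bounds the asymptotic exponent.

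Fix an $S$-state mechanism with $L_1\le\epsilon$. For a pair $z=(x,y)$, put
$$\mathbf F^{(k)}_z=p_k(x)\mathbf W_{x,y},\qquad \mathbf A_y=\sum_x\mathbf F^{(1)}_{(x,y)},\qquad \mathbf B_y=\sum_x\mathbf F^{(2)}_{(x,y)}.$$
For a real row vector $\mathbf u$, define the seminorm
$$\|\mathbf u\|_{(n)}=\sum_{y^n}|\mathbf u\mathbf B_{y^n}\mathbf 1| .$$
For $w=y_1\cdots y_{t+1}$, put $\mathbf u_w=\boldsymbol\mu\mathbf A_{y^t}(\mathbf B_{y_{t+1}}-\mathbf A_{y_{t+1}})$, and let
$$\kappa_{t,n}=\sum_{w\in\mathcal Y^{t+1}}\|\mathbf u_w\|_{(n)}\le2 .$$

Let $Q_{t,T}$ be the law of $Y^{t+T}$ when the first $t$ samples come from $\mathbf p_1$ and the next $T$ from $\mathbf p_2$. Put $\Delta_{t,T}=\|Q_{t,T}-P_1^{t+T}\|_1$. We have $\kappa_{t,n}=\|Q_{t,n+1}-Q_{t+1,n}\|_1$. Changing one sample at a time therefore gives
$$\langle\Delta_{t,T}\rangle\le\sum_{n=0}^{T-1}\langle\kappa_{t,n}\rangle. \tag{5}$$

Write $Z_i=(X_i,Y_i)$. Let $P_{t,n}$ be the law of $(Y^{t+1},Z_{t+2}^{t+1+n})$ under $H_1$. Let $P'_{t,n}$ be its law when $X_{t+1}$ alone is drawn from $\mathbf p_2$ instead. Then
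$$P'_{t,n}(w,z^n)-P_{t,n}(w,z^n)=\mathbf u_w\mathbf F^{(1)}_{z^n}\mathbf 1. \tag{6}$$

**Lemma 2.** *For every $n\ge0$, $\langle D(P'_{t,n}\|P_{t,n})\rangle\le\gamma\epsilon$ and $\langle\kappa_{t,n}\rangle\le\gamma^n\sqrt{2\gamma\epsilon}$.*

*Proof.* Put $i_t=I_1(X_{t+1};Y^{t+1},Z_{t+2}^{t+1+n})$. The chain rule and independence of the samples give
$$I_1(X^N;Y^N)=\sum_{t=0}^{N-1}I_1(X_{t+1};Y^N,X_{t+2}^N)\ge\sum_{t=0}^{N-n-1}i_t .$$
Hence $\langle i_t\rangle\le\epsilon$. By convexity,
$$D(P'_{t,n}\|P_{t,n})\le\sum_xp_2(x)\,D\big(P_{t,n}(\cdot\mid X_{t+1}=x)\,\|\,P_{t,n}\big)\le\gamma i_t .$$
This proves the first claim. Since $\mathbf B_y=\sum_x\frac{p_2(x)}{p_1(x)}\mathbf F^{(1)}_{(x,y)}$, equation (6) gives $\kappa_{t,n}\le\gamma^n\|P'_{t,n}-P_{t,n}\|_1$. The second claim follows from Pinsker's inequality. ∎

The factor $\gamma^n$ makes Lemma 2 useless at long horizons. The next lemma replaces it by a polynomial. Growth bounds of order $n^{S-1}$ are known for a fixed family of matrices with joint spectral radius one; see [9, Lemma 5], and [9, Conjecture 3] for the question of uniform constants. We need a bound for sums over words that is uniform over all mechanisms, and we prove it directly.

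**Lemma 3.** *Let $K>1$ and $\|\mathbf u\|_*=\sum_{m\ge0}K^{-m}\|\mathbf u\|_{(m)}$. For all $\mathbf u$ and $n\ge0$,*
$$\|\mathbf u\|_{(n)}\le S^2e^S(1+2Kn)^{S-1}\|\mathbf u\|_* .$$

*Proof.* The matrices $\mathbf B_y$ are nonnegative with stochastic sum, and $\sum_y\|\mathbf u\mathbf B_y\|_{(m)}=\|\mathbf u\|_{(m+1)}$. Hence $\|\cdot\|_*$ is a finite seminorm, and
$$\sum_y\|\mathbf u\mathbf B_y\|_1\le\|\mathbf u\|_1,\qquad \sum_y\|\mathbf u\mathbf B_y\|_*\le K\|\mathbf u\|_* . \tag{7}$$

John's theorem [10] states that any norm on a real $d$-dimensional space lies between some Euclidean norm and $\sqrt d$ times that norm. Apply it modulo the kernel of $\|\cdot\|_*$, and diagonalize the resulting quadratic form. This gives an orthonormal basis $\mathbf e_1,\dots,\mathbf e_S$ of $\mathbb R^S$ and numbers $0\le\sigma_1\le\dots\le\sigma_S$ such that, for $\mathbf u=\sum_i\hat u_i\mathbf e_i$,
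$$\sum_i\sigma_i^2\hat u_i^2\le\|\mathbf u\|_*^2\le S\sum_i\sigma_i^2\hat u_i^2 .$$

Let $d_j(\mathbf u)$ be the distance, in the original $\ell_1$ norm, from $\mathbf u$ to $V_j=\operatorname{span}\{\mathbf e_i:i<j\}$. Put $g_j=\sigma_jd_j$. Since $|\hat u_j|\le d_j(\mathbf u)\le(S\sum_{i\ge j}\hat u_i^2)^{1/2}$, we have
$$g_j(\mathbf u)\le\sqrt S\,\|\mathbf u\|_*,\qquad \|\mathbf u\|_*\le\sqrt S\sum_jg_j(\mathbf u). \tag{8}$$

Fix $j$, and let $\mathbf v\in V_j$ attain $d_j(\mathbf u)$. For $i\ge j$ we have $g_i(\mathbf v)=0$. For $i<j$ we have $d_i(\mathbf v)\le d_i(\mathbf u)+d_j(\mathbf u)\le2d_i(\mathbf u)$. By (7) and (8),
$$\sum_yg_j(\mathbf u\mathbf B_y)\le\sigma_j\sum_y\|(\mathbf u-\mathbf v)\mathbf B_y\|_1+\sqrt S\sum_y\|\mathbf v\mathbf B_y\|_*\le g_j(\mathbf u)+2SK\sum_{i<j}g_i(\mathbf u).$$

This system of inequalities is triangular. Let $\mathbf g^{(n)}$ be the column with entries $\sum_{y^n}g_j(\mathbf u\mathbf B_{y^n})$, and let $\mathbf N$ be the matrix with ones strictly below the diagonal and zeros elsewhere. Then, entrywise,
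$$\mathbf g^{(n)}\le(\mathbf I+2SK\mathbf N)^n\mathbf g^{(0)} .$$
The row sums of $\mathbf N^m$ are at most $\binom{S-1}m$, and $\binom nmS^m\le n^me^S$. Therefore
$$g^{(n)}_j\le\sqrt S\,\|\mathbf u\|_*\sum_m\binom nm(2SK)^m\binom{S-1}m\le\sqrt S\,e^S(1+2Kn)^{S-1}\|\mathbf u\|_* .$$
Finally, $\|\mathbf u\|_{(n)}\le\sum_{y^n}\|\mathbf u\mathbf B_{y^n}\|_*\le\sqrt S\sum_jg_j^{(n)}$. ∎

**Lemma 4.** *Let $T_0>0$. If $\langle\Delta_{t,T}\rangle<1$ for every positive integer $T\le T_0$, then $E(\mathbf W)\le24\gamma S^3/T_0$.*

*Proof.* If $T_0<S^2$, the claim follows from (1). Otherwise put $T=\lfloor T_0\rfloor$ and $\ell=\lfloor T/S^2\rfloor\ge T_0/(4S^2)$. Choose $t$ with $\Delta_{t,T}\le1$. Then
$$\sum_w\sqrt{P_1^{t+T}(w)\,Q_{t,T}(w)}\ge1-\tfrac12\Delta_{t,T}\ge\tfrac12 .$$

Expand the product under the root as a sum over pairs of state paths. At two of the $S^2+1$ times $t,t+\ell,\dots,t+S^2\ell$, a pair of paths must occupy the same pair of states $(s,s')$. Splitting $w=w_1w_2w_3$ at those times gives
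$$P_1^{t+T}(w)\,Q_{t,T}(w)\le\sum f(w_1)\,A_{w_2}(s,s)\,B_{w_2}(s',s')\,f'(w_3).$$
The sum runs over the at most $S^6$ choices of the two times and of $(s,s')$. The factor $f(w_1)$ is a product of two probabilities: that of emitting $w_1$ and reaching $s$ under $H_1$, and that of emitting $w_1$ and reaching $s'$ under the input law of $Q_{t,T}$. The last factor is $f'(w_3)=(\mathbf A_{w_3}\mathbf 1)_s(\mathbf B_{w_3}\mathbf 1)_{s'}$.

By Cauchy–Schwarz, $\sum\sqrt f\le1$ and $\sum\sqrt{f'}\le1$. Since the square root is subadditive, some choice has $f\not\equiv0$ and
$$\Gamma:=\sum_{w_2}\sqrt{A_{w_2}(s,s)\,B_{w_2}(s',s')}\ge\frac1{2S^6},$$
where the words $w_2$ have a fixed length of at least $\ell$.

Pick $w_1$ with $f(w_1)>0$. The matrices $\mathbf A_y$ and $\mathbf B_y$ have the same zero entries, so
$$c_0:=\sqrt{(\boldsymbol\mu\mathbf A_{w_1})_s(\boldsymbol\mu\mathbf B_{w_1})_{s'}}>0 .$$
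The words consisting of $w_1$ followed by $m$ words $w_2$ contribute at least $c_0\Gamma^m$ to $\sum\sqrt{P_1^nP_2^n}$ at the corresponding length $n$. This sum is nonincreasing in $n$. Hence, for every $n$ and every test,
$$\beta_1^{(n)}+\beta_2^{(n)}\ge\sum\min(P_1^n,P_2^n)\ge\tfrac12\Big(\sum\sqrt{P_1^nP_2^n}\Big)^2\ge\tfrac12c_0^2(2S^6)^{-2\lceil n/\ell\rceil}.$$
Since $\log(2S^6)\le3S$, we get $E(\mathbf W)\le6S/\ell\le24S^3/T_0$. ∎

### D. Proof of Theorem 2

Take $K=2\gamma$. The bound $\kappa_{t,m}\le2$ allows averaging term by term, so Lemma 2 gives
$$\Big\langle\sum_{w\in\mathcal Y^{t+1}}\|\mathbf u_w\|_*\Big\rangle\le\sum_{m\ge0}(2\gamma)^{-m}\langle\kappa_{t,m}\rangle\le2\sqrt{2\gamma\epsilon}.$$
For $n<T$ we have $1+2Kn\le4\gamma T$. By Lemma 3, (5) and $S^2\le e^S$,
$$\langle\Delta_{t,T}\rangle\le TS^2e^S(4\gamma T)^{S-1}\cdot2\sqrt{2\gamma\epsilon}\le(30\gamma T)^S\sqrt\epsilon. \tag{9}$$
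Part 1 follows from Lemma 4 with $T_0=\epsilon^{-1/(2S)}/(60\gamma)$.

For part 2, let $D_n=D(P_1^n\|P_2^n)$. Under $H_2$, and given any possible output $y^t$ with $t\ge1$, every state has probability at least $\zeta$. Therefore
$$P_2(y_{t+1}^{t+T}\mid y^t)\ge\zeta\,Q_{t,T}(y_{t+1}^{t+T}\mid y^t).$$
The laws $Q_{t,T}$ and $P_1^{t+T}$ agree on $Y^t$, and their ratio lies in $[\gamma^{-T},\gamma^T]$. The chain rule and the inequality $D(P\|Q)\le\sum(P-Q)\log(P/Q)$ give
$$D_{t+T}-D_t\le\log\frac1\zeta+D(P_1^{t+T}\|Q_{t,T})\le\log\frac1\zeta+T\Delta_{t,T}\log\gamma .$$
Sum over $1\le t\le N$. As $D_n$ is nondecreasing, the left side sums to at least $T(D_N-D_T)$. Dividing by $NT$ gives
$$\bar D(\mathbf W)\le\frac{\log(1/\zeta)}T+\langle\Delta_{t,T}\rangle\log\gamma .$$

Let $T_0=\epsilon^{-1/(2S+2)}/(30\gamma)$. If $T_0\ge1$, take $T=\lfloor T_0\rfloor\ge T_0/2$. Then (9) gives $\langle\Delta_{t,T}\rangle\le\epsilon^{1/(2S+2)}$, which proves the claim. If $T_0<1$, then (1) gives $\bar D\le(\log\gamma)/T_0$, which also proves it. ∎

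### E. Proof of Theorem 3

*Lower bound.* The mechanism hides which sample it reports, as in privacy amplification by subsampling [11]. Let $h=\sqrt{\epsilon/2}\le1/2$. The state is one bit, initially 0. At each step the mechanism independently takes one of three actions:

- With probability $h$ it *loads* $\xi(X_t)$ into the bit and outputs a blank.
- With probability $h$ it *releases* the bit as its output and resets the bit to 0.
- Otherwise it outputs a blank and keeps its state.

The release times are visible and are independent of the data. Condition on them. The stretches between releases are then independent, and each released bit depends only on its own stretch.

Given the data, a released bit has mean $\sum_i\omega_i\xi(X_i)$, where $\omega_i$ is the probability that $i$ is the last load in the stretch. We have $\omega_i\le h/(1-h)\le2h$ and $\omega:=\sum_i\omega_i\le1$. If $\omega=0$, the bit is constant. Otherwise, bounding relative entropy by $\chi^2$ divergence, the bit leaks at most
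$$\frac{a_k(1-a_k)\sum_i\omega_i^2}{a_k\omega(1-a_k\omega)}\le2h .$$
The expected number of releases is $nh$, so $I_k(X^n;Y^n)\le2nh^2=n\epsilon$.

Without the conditioning, the successive released bits are i.i.d. Bernoulli$(a_k/2)$. At least $nh/2$ of them appear by time $n$, except with probability $e^{-nh/8}$. Compare the mean of the first $\lceil nh/2\rceil$ bits with $(a_1+a_2)/4$. By Hoeffding's inequality, this comparison errs with probability at most $e^{-nh\tau^2/16}$. Thus $E\ge h\tau^2/16\ge\tau^2\sqrt\epsilon/23$.

*Upper bound.* We may assume $S=2$. We show that $\langle\kappa_{t,n}\rangle=O(\sqrt\epsilon)$ uniformly in $n$. Define
$$M_k^\pm(z^n)=(\tfrac12,\pm\tfrac12)\,\mathbf F^{(k)}_{z^n}\mathbf 1,\qquad J_k=\sum_{z^n}\frac{M_k^-(z^n)^2}{M_k^+(z^n)}.$$
We first prove that
$$J_2\le32\gamma^2J_1. \tag{10}$$

Fix $k$ and omit it from the notation. Write $\mathbf m_z=\mathbf F_z\mathbf 1$, and put
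$$\iota=\sum_z\frac{(m_{z1}-m_{z2})^2}{m_{z1}+m_{z2}},\qquad \delta=1-\sum_z\sqrt{|\det\mathbf F_z|}.$$
Start the mechanism in a uniform state, so that $Z^i$ has law $M^+$. Then $V_i=M^-(Z^i)/M^+(Z^i)$ is a martingale with $V_0=0$, and $J=\sum_{i<n}\mathbb E(V_{i+1}-V_i)^2$.

The matrix $\boldsymbol\Phi_i=\mathbf F_{Z^i}/(2M^+(Z^i))$ is the joint posterior of the initial and current states. Let $\boldsymbol\alpha=(\alpha_1,\alpha_2)$ be its column sums. The next pair equals $z$ with probability $\boldsymbol\alpha\mathbf m_z$, and in that case
$$V_{i+1}-V_i=\frac{2\det\boldsymbol\Phi_i\,(m_{z1}-m_{z2})}{\boldsymbol\alpha\mathbf m_z}.$$
We have $|\det\boldsymbol\Phi_i|\le\alpha_1\alpha_2\le1/4$ and
$$\alpha_1\alpha_2(m_{z1}+m_{z2})\le\boldsymbol\alpha\mathbf m_z\le m_{z1}+m_{z2}.$$
With $R_i=2\sqrt{|\det\boldsymbol\Phi_i|}\in[0,1]$, it follows that
$$\tfrac14\iota R_i^4\le\mathbb E[(V_{i+1}-V_i)^2\mid Z^i]\le\iota R_i .$$
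Determinants multiply, so $\mathbb ER_i=(1-\delta)^i$. This gives $J\le\iota\min(n,1/\delta)$, with $1/0=\infty$. By Jensen's inequality it also gives
$$J\ge\frac\iota4\sum_{i<n}(1-\delta)^{4i}\ge\frac\iota{16}\sum_{i<n}(1-\delta)^i\ge\frac\iota{32}\min(n,1/\delta).$$

Both $\iota$ and $\delta$ are averages under $\mathbf p_k$ of nonnegative functions of $x$ that do not depend on $k$. For $\delta$, nonnegativity follows from Cauchy–Schwarz, since $|\det\mathbf W_{x,y}|$ is at most the product of the two row sums. So each quantity changes by a factor of at most $\gamma$ between the hypotheses. This proves (10).

Next define
$$\Psi_k(\mathbf u)=\sum_{z^n}\frac{(\mathbf u\mathbf F^{(k)}_{z^n}\mathbf 1)^2}{M_k^+(z^n)}=(u_1+u_2)^2+(u_1-u_2)^2J_k .$$
By Cauchy–Schwarz and (10), $\|\mathbf u\|_{(n)}^2\le\Psi_2(\mathbf u)\le32\gamma^2\Psi_1(\mathbf u)$.

Write $P=P_{t,n}$ and $P'=P'_{t,n}$. Their marginals on $w$ satisfy
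$$P(w,z^n)+P'(w,z^n)\le2\big(P(w)+P'(w)\big)M_1^+(z^n).$$
Hence, by (6),
$$\sum_w\frac{\Psi_1(\mathbf u_w)}{P(w)+P'(w)}\le2\sum_{w,z^n}\frac{(P'-P)^2}{P'+P}\le4\sum_{w,z^n}(\sqrt{P'}-\sqrt P)^2\le4D(P'\|P).$$
Another use of Cauchy–Schwarz gives $\kappa_{t,n}\le16\gamma\sqrt{D(P'\|P)}$. By Lemma 2 and (5),
$$\langle\Delta_{t,T}\rangle\le16\gamma^{3/2}T\sqrt\epsilon .$$
Lemma 4 with $T_0=1/(32\gamma^{3/2}\sqrt\epsilon)$ completes the proof. ∎

### F. Proof of Theorem 4

If $\mathcal E_S(\epsilon)\ge e_0$, then Theorem 2 gives $\log(1/\epsilon)\le2S\log(CS^3/e_0)$. This implies the lower bound.

For the upper bound we use a saturating counter, in the spirit of [5]. Its states are $\{-b+1,\dots,b\}$. On reading $x$, it draws a sign with mean $\xi(x)-(a_1+a_2)/2$ and adds it to the state, clipping at the ends. The output is $Y_t=1\{s_{t-1}\ge1\}$, where $s_t$ is the state after $t$ steps. The reflection $s\mapsto1-s$ exchanges the hypotheses, so it suffices to treat $H_1$ with an arbitrary initial state.

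Under $H_1$ the signs have mean $\nu=\tau/2$. Put $\varrho=(1-\nu)/(1+\nu)$. The state chain is irreducible and aperiodic, with stationary law proportional to $\varrho^{-s}$. Thus $\lim_t\Pr(Y_t=0)\le\varrho^b$. The binary entropy of $p$ is at most $2\sqrt p$, so
$$L_1\le\lim_tH(Y_t)\le2\varrho^{b/2}.$$
This is at most $\epsilon$ for $b=\lceil2\log(2/\epsilon)/\log(1/\varrho)\rceil$.

Let $V(s)=1+\varrho^{s/2}$. An unclipped step multiplies $\varrho^{s/2}$ in expectation by $\sqrt{1-\nu^2}\le1-\nu^2/2$, and clipping at the bottom only decreases $V$. Therefore
$$\frac{\mathbb E[V(s_t)\mid s_{t-1}=s]}{V(s)}\le\begin{cases}1-\nu^2/4,&s\le0,\\ 1,&0<s<b,\\ 1+\varrho^{(b-1)/2},&s=b.\end{cases}$$
Let $N_0$ be the number of zeros in $Y^n$. Iterating this bound and using $V\ge1$ gives
$$\mathbb Ee^{N_0\nu^2/4}\le V(s_0)\exp\big(n\varrho^{(b-1)/2}\big).$$
By Markov's inequality, the majority test has exponent at least $\nu^2/8-\varrho^{(b-1)/2}$. For small $\epsilon$ this is at least $\nu^2/16=\tau^2/64$. ∎

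## VI. ILLUSTRATION OF RESULTS

Take $\mathbf p_1=(0.45,0.55)$ and $\mathbf p_2=(0.5,0.5)$, a pair for which [1] finds its mechanism numerically close to the optimum of its design problem. Here $\gamma=10/9$ and $\tau=0.05$. By Proposition 1, every memoryless mechanism has $\bar D\le0.025\,\epsilon$.

In the one-bit mechanism of Section V-E, each released bit is Bernoulli$(a_k\omega)$ given the release times. By Pinsker's inequality it contributes relative entropy at least $2\tau^2\omega^2$. The mean of $\omega$ for a release at time $t$ tends to $1/2$, so
$$\bar D\ge h\tau^2/2\ge8.8\times10^{-4}\sqrt\epsilon .$$
For this pair, one bit of memory beats every memoryless mechanism whenever $\epsilon\le10^{-3}$. At $\epsilon=10^{-6}$ it wins by a factor of at least 35.

The table lists the orders proved for the Chernoff exponent, up to constants that depend on $S$ and the sources.

| Bits of memory | States | Achievable | Upper bound |
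|---|---|---|---|
| 1 | 2 | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ |
| 3 | 8 | $\epsilon^{1/3}$ | $\epsilon^{1/16}$ |
| 4 | 16 | $\epsilon^{1/5}$ | $\epsilon^{1/32}$ |
| 6 | 64 | $\epsilon^{1/17}$ | $\epsilon^{1/128}$ |

## VII. DISCUSSION AND CONCLUDING REMARKS

The linear relation between leakage and error exponent in [1] is a consequence of memorylessness. With $S$ hidden states, the optimal Chernoff exponent is $\epsilon^{\Theta(1/S)}$. The gain requires a trusted curator, or a short private message passed from each respondent to the next. It is not available to respondents who randomize in isolation.

Two questions remain open. First, for $S\ge3$ our bounds place the power of $\epsilon$ between $1/(2S)$ and $4/(S+3)$, but do not determine it. Second, we have not removed the positivity condition from the converse for the relative entropy rate. The dependence on $\zeta$ is only logarithmic, so part 2 of Theorem 2 gives the same power of $\epsilon$ whenever $\log(1/\zeta)=\epsilon^{-o(1)}$.
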